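# The Sharp Price of Rarely Revised Treatment Plans for Epidemic Processes in Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Rigorous work on the control of susceptible-infected-susceptible (SIS) epidemics in networks has mostly asked how to divide a fixed curing budget so that the epidemic dies out quickly. Static allocations were analyzed in [2], and dynamic allocations can succeed with a much smaller budget [3, 4].

Lorch et al. [1] introduced a different model. The controller chooses the rate at which each infected individual starts treatment and pays for that rate quadratically. Treatment lasts until recovery and lowers the transmission rate from $\beta$ to $\beta-\gamma$. They propose a linear value function, refit it online by a linear program (LP), state that the resulting policy is optimal, and compare it with constant and front-loaded baselines in simulations. This leaves three questions: (i) how good can a policy derived from a linear value function be; (ii) how much can any policy gain over such baselines; and (iii) does the LP policy realize that gain?

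We study these questions in the worst case over $n$-node networks, for fixed disease parameters with $0<\gamma<\beta$ and equal costs at all nodes. A linear value function prescribes one fixed intensity per node, which we call a *plan*. Our main result is that, if the plan may be revised between $1$ and $n^{\alpha}$ times, the best worst-case ratio to the optimal cost is exactly

$$n^{\alpha+o(1)},\qquad \alpha=\frac{\gamma}{\beta+2\gamma}.$$

The lower bound allows each revision to use the whole network and history. The upper bound is attained by a front-loaded policy that only counts treatments. The exponent depends on neither the recovery rates nor the discount rate. We also find the exact exponent for a single constant rate, and we show that the LP policy is not optimal. At the parameters used in the experiments of [1], the worst-case ratios are as follows.

| Policy | Worst-case ratio |
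|---|---|
| LP policy of [1] | $\Omega(n^{0.82})$ |
| Best single constant rate | $n^{1/2+o(1)}$ |
| Best policy with $J$ revisions, $1\le J\le n^{5/16}$ | $n^{5/16+o(1)}$ |

These ratios are in the spirit of the adaptivity gaps of [5]. We know of no earlier approximation guarantee or lower bound for this model. The proofs use the graphical construction and self-duality of the contact process [6, 7], random time changes [8], and the sprinkling idea from percolation.

## 2 Problem Formulation

**The controlled epidemic.** We use the model of [1] on a simple undirected graph with $n$ nodes. Let $X_t$ be the infected set, $H_t\subseteq X_t$ the treated set, and $I_t=X_t\setminus H_t$. Initially $X_0\neq\emptyset$ and $H_0=\emptyset$.

- A node $i\in I_t$ infects each healthy neighbor at rate $\beta$, recovers at rate $\delta$, and starts treatment at the controlled rate $\lambda_i(t)$.
- A node in $H_t$ infects each healthy neighbor at rate $b=\beta-\gamma$ and recovers at rate $d=\delta+\rho$. Recovery ends the treatment.

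A policy may depend on the entire past. Its cost is

$$\mathbb E\int_0^\infty e^{-\eta t}\Big(\frac Q2\sum_{i\in I_t}\lambda_i(t)^2+q|X_t|\Big)dt,$$

and $\mathrm{OPT}$ is the infimum over all policies. We fix $0<\gamma<\beta$, $\delta,\rho\ge0$ and $\eta,Q,q>0$, and write

$$\theta=\gamma/\beta,\qquad r=\beta/b=1/(1-\theta),\qquad \alpha=\theta/(1+2\theta),\qquad \ell=\lceil\log n\rceil .$$

Asymptotic bounds are uniform over graphs and initial states. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$.

**Plans and revisions.** A plan is a vector $a\ge0$, and following it means using $\lambda_i=a_i$ whenever $i\in I_t$. A policy has *$J$ revisions* if it always follows a plan and replaces the plan at no more than $J$ stopping times. Let $\mathrm{Gap}_n(J)$ be the supremum, over $n$-node graphs and initial sets, of the best cost with $J$ revisions divided by $\mathrm{OPT}$.

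The value function proposed in [1] is linear in the infection and treatment indicators and their neighborhood sums. With fixed coefficients, treating node $i$ changes it by an amount independent of the state. The Hamilton-Jacobi-Bellman minimizer is then a plan, and each refit of the coefficients is a revision.

## 3 Worst-Case Optimal Control Algorithm

We compare every policy with an ideal epidemic in which treatment is free and immediate.

**Definition 1.** Let $\xi^A_t$ be the contact process with infection rate $b$ and recovery rate $d$, started from $A$. The *ideal burden* of $A$ is $U(A)=\mathbb E\int_0^\infty e^{-\eta t}|\xi_t^A|\,dt$.

We have $\mathrm{OPT}\ge qU(X_0)$ (Appendix A). The first lemma shows that rate $\lambda$ keeps up with the ideal epidemic for almost $\lambda^2$ treatments, on every network (proven in Appendix B).

**Lemma 2.** *Fix $c>0$. Treat all nodes at rate $\lambda\in[n^c,n]$, and let $\sigma$ be the time of treatment number $m=\lfloor\lambda^2/\ell^{21}\rfloor$. Then*

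$$\mathbb E\int_0^\sigma e^{-\eta t}U(X_t)\,dt\le n^{o(1)}U(X_0).$$

The second lemma shows that a logarithmic rate does no more harm than speeding up the ideal epidemic by the factor $r$ could do (proven in Appendix C).

**Lemma 3.** *Treat all nodes at rate $\ell$, starting from any state $(X_0,H_0)$. Then the cost is at most $n^{\theta+o(1)}U(X_0)^{1-\theta}$.*

Balancing the two gives a two-rate variant of the front-loaded baseline of [1] (proven in Appendix D).

**Theorem 4.** *The following hold on every $n$-node graph and from every initial set.*

*(a) Treat all nodes at rate $n^\alpha$ until $\lfloor n^{2\alpha}/\ell^{21}\rfloor$ treatments have started, and at rate $\ell$ afterwards. The cost is at most $n^{\alpha+o(1)}\mathrm{OPT}$.*

*(b) A single constant rate, independent of the graph, has cost at most $n^{\min\{\theta,1/2\}+o(1)}\mathrm{OPT}$.*

## 4 Hard Instances

**Matching lower bounds.** Our network is a widening corridor of stages that leads to a large community. The infection crosses a stage of width $K$ in time of order $1/K$, through a constant number of randomly located nodes. It then floods the stage. Feedback can treat those few nodes at rate about $K$ and stop before the flood, paying about $K$. A plan must assign that rate to a constant fraction of the stage, so it pays about $K^2$. This yields the following theorem (proven in Appendix E).

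**Theorem 5.** *Fix $\varepsilon>0$ and $y\in[\alpha,1/2)$. For all large $n$, each of the following holds on some connected $n$-node graph with one initially infected node.*

*(a) Every policy with at most $n^y$ revisions costs at least $n^{\theta(1-2y)-\varepsilon}\,\mathrm{OPT}$.*

*(b) Every single constant rate costs at least $n^{\min\{\theta,1/2\}-\varepsilon}\,\mathrm{OPT}$.*

Since $\theta(1-2\alpha)=\alpha$, Theorems 4 and 5 match.

**Corollary 6.** *For $1\le J\le n^\alpha$, $\mathrm{Gap}_n(J)=n^{\alpha+o(1)}$. Moreover, $\mathrm{Gap}_n(J)=n^{o(1)}$ requires $J\ge n^{1/2-o(1)}$.*

**The LP policy.** The policy of [1] refits its coefficients whenever $X_t$ changes, so Theorem 5 does not apply to it. Its derivation, however, holds the coefficients constant when computing the jumps of the value function, and then chooses them as functions of $X_t$. The resulting loss can be polynomial (proven in Appendix F).

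**Proposition 7.** *Take $(\beta,\gamma,\delta,\rho,\eta,Q,q)=(6,5,1,5,1,1,400)$, as in Figure 1 of [1]. On the complete $5$-ary tree with the root infected, the LP policy costs $\Omega(n^{0.82})$, however ties in the LP are broken. The constant rate $600$ costs at most $4800$.*

## 5 Conclusion

For partially effective treatment and equal node costs, one revision that ignores the network achieves the same worst-case exponent as $n^\alpha$ fully informed revisions. The results are asymptotic, and we have not optimized logarithmic factors. The case $\gamma=\beta$ is not covered. For node-dependent plans with no revision, our bounds place the exponent between $\alpha$ and $\min\{\theta,1/2\}$ without determining it.

## References

[1] L. Lorch, A. De, S. Bhatt, W. Trouleau, U. Upadhyay, and M. Gomez-Rodriguez. Stochastic optimal control of epidemic processes in networks. arXiv:1810.13043, 2018.

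[2] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi. How to distribute antidote to control epidemics. *Random Structures & Algorithms*, 2010.

[3] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. An efficient curing policy for epidemics on graphs. arXiv:1407.2241, 2014.

[4] K. Scaman, A. Kalogeratos, and N. Vayatis. Suppressing epidemics in networks using priority planning. *IEEE Trans. Network Science and Engineering*, 2016.

[5] B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research*, 2008.

[6] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Annals of Probability*, 1978.

[7] T. M. Liggett. *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[8] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

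## A Auxiliary Facts

**Graphical construction.** Each directed edge carries Poisson *hard arrows* of rate $b$, which any infected node can use, and *soft arrows* of rate $\gamma$, which only untreated infected nodes can use. Each node carries *marks* of rate $\delta$ that cure it, and marks of rate $\rho$ that cure it if it is treated. Under a plan, node $i$ also carries treatment *rings* of rate $a_i$.

The process $\xi$ uses the hard arrows and all marks. Hence $\xi_t^{X_0}\subseteq X_t$ under every policy, and $\mathrm{OPT}\ge qU(X_0)$. Also $|A|/(\eta+d)\le U(A)\le n/\eta$.

Let $\Sigma^A_u$ be the set reached from $A$ by hard arrows within time $u$, ignoring marks. It has the law of the ball of radius $u$ around $A$ when directed edges have independent $\mathrm{Exp}(b)$ lengths. Given the arrows, a chosen path of duration $u$ avoids all marks with probability $e^{-du}$.

**Duality.** Define a measure of total mass $n/\eta$ on node sets by

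$$\nu(D)=\sum_v\int_0^\infty e^{-\eta s}\,\mathbb P(\xi^{\{v\}}_s=D)\,ds .$$

We write $\nu[f;E]$ for the integral of $f(D)$ over the sets $D$ satisfying $E$. Self-duality states that $\mathbb P(v\in\xi^A_s)=\mathbb P(\xi_s^{\{v\}}\cap A\ne\emptyset)$, so $U(A)=\nu[D\cap A\neq\emptyset]$.

Let $e(A,D)$ count the edges between $A$ and $D$. In state $(X,H)$, put $U=U(X)$ and

$$G=\nu[e(X,D);D\cap X=\emptyset],\qquad G_I=\nu[e(I,D);D\cap X=\emptyset],$$

$$R=\nu[|D\cap X|=1],\qquad F=\nu[\emptyset\ne D\cap X\subseteq I].$$

The resolvent equation of $\xi$ reads $\eta U=|X|+bG-dR$. Therefore

$$bG\le\eta U+dR\le(\eta+d)U.\tag{1}$$

**Drift.** A set $D$ is *hit* when $D\cap X_t$ becomes nonempty, and *lost* when it becomes empty. The $\nu$-weighted rate of hits is $\Phi=bG+\gamma G_I\le C_0U$, where $C_0=r(\eta+d)$. The rate of losses lies between $dR-\rho F$ and $dR$. Thus the generator $\mathcal L$ of the controlled process satisfies

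$$\mathcal LU\le\Phi-dR+\rho F\le\eta U+\gamma G_I+\rho F,\qquad \mathcal LU\le C_0U.\tag{2}$$

Let $c_t$ be adapted with $\eta\le c_t=O(1)$. Put $Z_t=\exp(-\int_0^tc_s\,ds)$ and $\langle f\rangle=\mathbb E\int_0^\infty Z_tf_t\,dt$. Dynkin's formula gives

$$\langle cf\rangle=f_0+\langle\mathcal Lf\rangle .\tag{3}$$

Under a uniform rate $\lambda$, the function $U(H)\le U$ has drift at least $\lambda F-dU$. Applying (3) to it gives

$$\langle F\rangle=O(1/\lambda)\,\langle U\rangle.\tag{4}$$

## B Proof of Lemma 2

Put $k=\ell^2$ and $w=\ell^7/\lambda$. We first study a window $[0,w]$ started from an arbitrary state with infected set $X\neq\emptyset$.

A *chain* of length $j$ is a sequence $v_0\in X$, $v_1,\dots,v_j\notin X$ in which the first infection of each $v_i$ is caused by $v_{i-1}$. Let $\zeta$ be the first time a chain of length $k$ is completed. The window is *rapid* if $\zeta\le w$.

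We use a time-change construction. Give each directed edge $(i,j)$ an independent Poisson process of rate $b$, run by the clock

$$A_i(t)=\int_0^t\big(\mathbf 1[i\in H_s]+r\,\mathbf 1[i\in I_s]\big)ds .$$

Its points are the transmission attempts from $i$ to $j$. The first points $W_{ij}$ are independent $\mathrm{Exp}(b)$ variables. If $i$ causes the first infection of $j\notin X$ at time $t$, then $W_{ij}=A_i(t)$.

**Step 1: short chains behave ideally.** With $U$ and $R$ evaluated at the initial state, we claim that

$$\mathbb E\int_0^{w\wedge\zeta}\Phi_t\,dt\le w\big(\eta U+dR+o(1)U\big).\tag{5}$$

The left side is the expected $\nu$-mass of hits up to $w\wedge\zeta$. Each hit is either the first hit of a set disjoint from $X$, or it follows a loss within the window.

*First hits.* W.o.p. each node has at most $\ell^2$ infection episodes in the window, and each episode is untreated for at most $\ell^2/\lambda$ time. Along a chain with first-infection times $\tau_i$, we then have $W_{v_{i-1}v_i}\le\tau_i-\tau_{i-1}+r\ell^4/\lambda$. So every node infected by time $w\wedge\zeta$ is within $W$-distance

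$$w'=w+kr\ell^4/\lambda=(1+o(1))w$$

of $X$. Up to an additive $n^{-\omega(1)}=o(w)U$, the mass of first hits is therefore at most

$$\nu\big[\mathbb P(\Sigma^X_{w'}\cap D\ne\emptyset);D\cap X=\emptyset\big]\le e^{dw'}\,\nu\big[\mathbb P(\xi^X_{w'}\cap D\ne\emptyset);D\cap X=\emptyset\big].$$

The last integral equals

$$\mathbb EU(\xi^X_{w'})-U+\nu\big[\mathbb P(\xi^X_{w'}\cap D=\emptyset);D\cap X\ne\emptyset\big].$$

For $\xi^X_{w'}$ to miss $D$, every node of $D\cap X$ needs a mark. So this expression is at most $(e^{\eta w'}-1)U+dw'R+(dw')^2U$, which gives the right side of (5).

*Hits after a loss.* Fix a set $A$ and let $u=rw$. For $D$ with $|D\cap A|=1$, put $\pi_D=\mathbb P(\Sigma_u^{A\setminus D}\cap D\neq\emptyset)$. Reverse the arrows, and require no marks on one connecting path or on the node of $D\cap A$. This shows that $|\xi^D_s\cap A|$ steps from $1$ to $2$ before time $u$ with probability at least $e^{-2du}\pi_D$.

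After each such step, the intersection keeps at least two nodes for at least an $\mathrm{Exp}(2d)$ time, and these periods are disjoint. Hence the expected discounted number of such steps of $\xi^{\{v\}}$, summed over $v$, is at most $(\eta+2d)U(A)$. The Markov property and the definition of $\nu$ give

$$\nu[\pi_D;|D\cap A|=1]\le u\,e^{(\eta+2d)u}(\eta+2d)U(A)=O(w)U(A).$$

When the infected set is $A$, a set $D$ with $|D\cap A|=1$ is lost at rate at most $d$. It is then hit again within time $w$ with probability at most $\pi_D$, because transmission rates never exceed $rb$. By (2), $\mathbb EU(X_t)=O(U)$ for $t\le w$. These hits therefore have mass $O(w^2)U$, which proves (5).

**Step 2: long chains force many treatments.** Let $M=\lfloor1/(6\beta kw)\rfloor$ and $u_1=(4kr+1)w$. Let $N(s,t]$ count the treatments started in $(s,t]$. We claim that

$$\mathbb P(\text{rapid})\le\frac2M\,\mathbb E\min\{M,N(0,u_1]\}+n^{-\omega(1)}.\tag{6}$$

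Call a directed edge *open* if $W_{ij}\le rw$, and *half-open* if $W_{ij}\le3rw$. For large $n$, the respective probabilities $p$ and $p'$ satisfy $2p\le p'\le3\beta w$.

Work in the graph with $X$ deleted. For a self-avoiding path $P=(v_1,\dots,v_k)$, let $S_P$ consist of $P$ and all nodes reachable from $P$ by at most $k$ half-open edges with heads outside $P$. The set $S_P$ is independent of the edges with heads in $P$. Let $E_P$ be the event that

- $|S_P|\le M$;
- the edges of $P$ are half-open; and
- no other edge from $S_P$ into $P$ is half-open.

Since $(1-p')^{kM}\ge1/2$,

$$\mathbb P(E_P)\ge\tfrac12(p')^{k-1}\,\mathbb P(|S_P|\le M).$$

On $E_P$, any half-open $k$-node path from $v_1$ to $v_k$ stays in $S_P$. Reading it backwards from $v_k$ shows that it equals $P$. So for each pair of endpoints at most one $E_P$ occurs, and $\sum_P\mathbb P(E_P)\le n^2$. Consequently

$$\mathbb P(\text{some open }P\text{ has }|S_P|\le M)\le\sum_Pp^{k-1}\,\mathbb P(|S_P|\le M)\le4n^22^{-k}.$$

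In a rapid window, all edges of the chain are open. Outside the event just bounded, the $W$-ball of radius $4krw$ around $X$ then contains more than $M$ nodes outside $X$. Thus

$$\mathbb P(\text{rapid})\le\mathbb P\big(|\Sigma^X_{4krw}\setminus X|>M\big)+n^{-\omega(1)}.$$

Now return to the graphical construction. On the event on the right, use the arrows to choose $M$ such nodes and a path to each. With probability at least $e^{-du_1}(1-e^{-\lambda w})\ge1/2$, a chosen node is infected throughout $[4krw,u_1]$ and has a ring in that interval. It has then started a treatment in $(0,u_1]$. This proves (6).

**Step 3: few windows are rapid.** Let $\zeta_s$ be the time $\zeta$ for the window that starts at $s$, measured on the original time axis. Define the adapted process

$$\chi_t=\frac1w\int_{(t-w)_+}^t\mathbf 1[\zeta_s<t]\,ds\in[0,1],$$

and let $T=4\ell/\eta$. Only $m$ treatments start by time $\sigma$, so pathwise

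$$\int_0^\sigma\min\{M,N(s,s+u_1]\}\,ds\le u_1(m+M).$$

By (6), for every stopping time $\tau\le\sigma\wedge T$,

$$\mathbb E\Big[\int_\tau^{\sigma\wedge T}\chi_t\,dt\,\Big|\,\mathcal F_\tau\Big]\le w+2u_1\Big(\frac mM+1\Big)+n^{-\omega(1)}=O(\ell^{-3}).$$

Apply Markov's inequality each time the integral grows by twice this bound. It follows that $\int_0^{\sigma\wedge T}\chi_t\,dt\le1$ w.o.p.

**Step 4: averaging over windows.** Fix $\varepsilon\in(0,1)$ and take $c_t=\eta+\varepsilon+C_0\chi_t$ in (3). For $t\ge w$ we have $1-\chi_t=w^{-1}\int_{t-w}^t\mathbf 1[t\le\zeta_s]\,ds$. Since $Z_t\le Z_s$ for $t\ge s$, Fubini's theorem and (5) give

$$\langle(1-\chi)\Phi\rangle\le O(w)U(X_0)+\langle\eta U+dR+o(1)U\rangle .$$

Also $\langle\chi\Phi\rangle\le C_0\langle\chi U\rangle$. Substituting both bounds, with (2) and (4), into (3) yields $(\varepsilon-o(1))\langle U\rangle\le2U(X_0)$. By Step 3,

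$$\mathbb E\int_0^\sigma e^{-\eta t}U(X_t)\,dt\le e^{\varepsilon T+C_0}\langle U\rangle+O(n)\big(e^{-\eta T}+n^{-\omega(1)}\big)\le n^{O(\varepsilon)}U(X_0).$$

As $\varepsilon$ is arbitrary, the lemma follows. ∎

## C Proof of Lemma 3

Fix $\varepsilon\in(0,1)$ and take $c_t=\kappa:=r\eta+\varepsilon$ in (3). For a large constant $L$, we have $G_I\le G_1+G_2+G_3$, where the integral defining $G_I$ is restricted as follows:

- $G_1$ to the sets with $e(X,D)\le L^2$;
- $G_2$ to the sets with $e(X,D)>L^2$ and $e(I,D)\le L$;
- $G_3$ to the sets with $e(I,D)>L$.

Clearly $G_2\le G/L$.

**The term $G_1$.** Consider $\Psi=\nu[\min\{e(H,D),L^2\};D\cap X=\emptyset]\le G$. Treatments increase $\Psi$ at rate at least $\ell G_1$. Recoveries decrease it at rate at most $dG$, and hits at rate at most $\beta L^2G$. By (3) and (1),

$$\langle G_1\rangle\le(\kappa+d+\beta L^2)\langle G\rangle/\ell=o(1)\langle U\rangle.$$

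**The term $G_3$.** We show that in every state

$$bG_3\le(\eta+\varepsilon_L)U+dF,\qquad\text{where }\varepsilon_L\to0\text{ as }L\to\infty.\tag{7}$$

Suppose $D\cap I=\emptyset$ and $e(I,D)>L$. We first check that, for each fixed $s>0$, $\mathbb P(\xi^D_s\cap I=\emptyset)\to0$ uniformly as $L\to\infty$. The edges between $D$ and $I$ contain a matching or a star with at least $\sqrt L$ edges.

- A matching gives that many independent chances, each bounded below, to infect a node of $I$ and keep it infected until $s$.
- In a star centered in $D$, the center infects unboundedly many leaves before its first mark or time $s$, with probability tending to one. One of these leaves then survives until $s$, again with probability tending to one.
- In a star centered in $I$, unboundedly many leaves have no mark before $s$. With probability tending to one, one of them infects the center after its last mark before $s$.

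By dominated convergence, for any $T$ and $\varepsilon'>0$ and all large $L$,

$$\mathbb E\int_0^T\mathbf 1[\xi_s^D\cap I=\emptyset]\,ds\le\varepsilon'.\tag{8}$$

Now freeze $X$ and $I$, and run $\xi=\xi^{\{v\}}$. An *entry* is a jump at which $\xi$ gains a node of $I$ from a state $D$ with $D\cap X=\emptyset$ and $e(I,D)>L$. Then $bG_3$ is the expected discounted number of entries, summed over $v$.

The first entry is a *leader* and opens a period of length $T$. The first entry after that period is the next leader, and so on. Let $Y$ be the contribution of leaders to $bG_3$. The periods are disjoint, so (8) and the monotonicity of $\xi$ give

$$U\ge Y\Big(\frac{1-e^{-\eta T}}\eta-\varepsilon'\Big).$$

Each other entry is preceded, within its period, by a separate jump at which $\xi\cap X$ becomes empty. Such jumps occur at rate $d$ while $|\xi\cap X|=1$. At those times, either $\emptyset\ne\xi\cap X\subseteq I$ or $\xi\cap I=\emptyset$. By (8), the other entries contribute at most $dF+d\varepsilon'Y$. Taking $T$ large and $\varepsilon'$ small proves (7).

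**Conclusion.** Note that $\eta(1+\gamma/b)=r\eta$. For $L$ large and then $n$ large, the three bounds together with (2) and (4) give $\langle\mathcal LU\rangle\le(r\eta+\varepsilon/2)\langle U\rangle$. By (3), $\langle U\rangle\le2U(X_0)/\varepsilon$.

Put $p=\eta/(\kappa+\varepsilon)=1-\theta-O(\varepsilon)$, so that $p\kappa<\eta$. Using $|X_t|\le n$, Hölder's inequality and $|X_t|\le(\eta+d)U(X_t)$,

$$\int_0^\infty e^{-\eta t}\,\mathbb E|X_t|\,dt\le n^{1-p}\int_0^\infty e^{-(\eta-p\kappa)t}\big(e^{-\kappa t}\mathbb E|X_t|\big)^pdt\le n^{\theta+O(\varepsilon)}U(X_0)^{1-\theta}.$$

The running cost is $O(\ell^2)|X_t|$, and $\varepsilon$ is arbitrary. ∎

## D Proof of Theorem 4

Let $\lambda,m,\sigma$ be as in Lemma 2, and put $U_0=U(X_0)$. Since $\mathcal LU\le C_0U$, that lemma and Dynkin's formula give $\mathbb E[e^{-\eta\sigma}U(X_\sigma)]\le n^{o(1)}U_0$.

The expected discounted number of treatments up to $\sigma$ is $N_0=\lambda\,\mathbb E\int_0^\sigma e^{-\eta t}|I_t|\,dt$. Dynkin's formula for $|H_t|$ gives

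$$N_0=\mathbb E[e^{-\eta\sigma}|H_\sigma|]+(\eta+d)\,\mathbb E\int_0^\sigma e^{-\eta t}|H_t|\,dt\le n^{o(1)}U_0 .$$

The control cost before $\sigma$ equals $Q\lambda N_0/2$, so the total cost before $\sigma$ is at most $n^{o(1)}\lambda U_0$. Also $m\,\mathbb Ee^{-\eta\sigma}\le N_0$.

(a) By Lemma 3 and Hölder's inequality, the cost after $\sigma$ is at most

$$n^{\theta+o(1)}\big(\mathbb Ee^{-\eta\sigma}\big)^\theta\big(\mathbb E[e^{-\eta\sigma}U(X_\sigma)]\big)^{1-\theta}\le n^{o(1)}(n/\lambda^2)^\theta U_0.$$

For $\lambda=n^\alpha$ we have $(n/\lambda^2)^\theta=n^\alpha$. Since $\mathrm{OPT}\ge qU_0$, the claim follows.

(b) Rate $\ell$ has ratio at most $n^{\theta+o(1)}$, by Lemma 3 and $U_0=\Omega(1)$. Now take $\lambda=\sqrt n\,\ell^{13}$, so that $m=n\ell^5$. The number of treatments by time $4\ell/\eta$ is at most $n$ plus the number of marks, which is $O(n\ell)$ w.o.p. Hence $\mathbb Ee^{-\eta\sigma}=O(n^{-4})$, and keeping rate $\lambda$ after $\sigma$ costs $o(1)$. This rate has ratio at most $n^{1/2+o(1)}$. ∎

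## E Proof of Theorem 5

We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$. The constants in terms $O(\varepsilon)$ are independent of $\varepsilon$. Other constants may depend on it.

**A branching process.** Consider immortal particles on the sites $1,\dots,h$. Immigrants arrive at site $1$ at rate $c$, and each particle places a child on each adjacent site at rate $1$. Let $B(c)$ be the first time site $h$ is occupied, and let $\mu=\mathbb EB(r)$.

Reaching site $h$ takes at least $h$ particles. Hence $\mu\ge\sum_{i<h}(r+2i)^{-1}$, which tends to infinity with $h$. Once $\lceil r\rceil$ immigrants have arrived, they feed site $2$ at rate at least $r$, so $\mathbb EB(1/r)\le r\lceil r\rceil+\mu$. We fix $h\ge2$ so large that

$$\mathbb EB(1)\le\mathbb EB(1/r)\le(1+\varepsilon)\mu.\tag{9}$$

**The network.** For $y\in(0,1/2)$, set $K_0=\lceil n^y\ell^5\rceil$, $s_0=0$ and

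$$K_j=\lceil K_0e^{\eta rs_j/2}\rceil,\qquad s_{j+1}=s_j+\frac{\mu}{\beta K_j}.$$

Let $j^*$ be the first index with $K_j^2\ge n/\ell^6$, and let $S=s_{j^*}$. Then

$$ne^{-\eta rS}=\Theta(K_0^2\ell^6),\qquad \eta rS\le\log n,\qquad\sum_{j<j^*}1/K_j=O(\ell).\tag{10}$$

Stage $j<j^*$ has a clique $C_j$ of $K_j\ell^4$ nodes and $h$ layers of $K_j$ nodes each.

- The first $h-1$ layers are new independent sets, and the last layer is a subset of $C_{j+1}$.
- Consecutive layers are completely joined.
- The first layer is joined to $K_j$ nodes of $C_j$ by a matching.

The stages use $O(n/\ell)$ nodes. We give the final clique $C_{j^*}$ the size that brings the total to $n$, which is at least $n/2$. One node of $C_0$ is infected initially.

Let $t_j$ be the first time $C_j$ contains an infected node. At that time, all layers of stage $j$ are healthy. By (10), $\sum_j(\ell^3/K_j)^2=n^{-\Omega(1)}$. So Azuma's inequality shows that a martingale with increments $O(\ell^3/K_j)$ stays within $1$ of its starting value w.o.p.

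**Step 1: $\mathrm{OPT}\le n^{O(\varepsilon)}K_0^2$.** Let $c$ be a large constant. From $t_j$ until $\min\{t_{j+1},t_j+c/K_j\}$, treat the infected nodes in the first $h-1$ layers of stage $j$ at rate $K_j\ell$. Apply no other treatment.

During this interval, the number of infections in these layers is dominated by a birth process with rate $\beta K_j(1+2i)$ in state $i$. Its mean is therefore $O(1)$. This has two consequences, conditionally on the past at $t_j$:

- the expected control cost of the stage is $O(K_j\ell^2)e^{-\eta t_j}$;
- with probability $1-O(1/\ell)$, no layer node transmits while untreated during the interval.

Apart from such transmissions, the spread through the layers is dominated by the branching process with immigration rate $r$, in time units of $1/(bK_j)$. For $c$ and $n$ large, it follows that

$$\mathbb E\big[\min\{t_{j+1}-t_j,c/K_j\}\mid\mathcal F_{t_j}\big]\ge(1-\varepsilon)\,r\,(s_{j+1}-s_j).$$

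If $t_j=\infty$, we take the minimum to be $c/K_j$. By Azuma's inequality, w.o.p. $t_j\ge(1-\varepsilon)rs_j-1$ for all $j\le j^*$. Hence $\mathbb Ee^{-\eta t_j}\le n^{O(\varepsilon)}K_0^2/K_j^2$.

Stage $j$ costs $O(K_j\ell^4)\,\mathbb Ee^{-\eta t_j}$, and the final clique costs $O(n)\,\mathbb Ee^{-\eta t_{j^*}}$. Summing and using (10) proves the claim.

**Step 2: one stage under a fixed plan.** Condition on the past at $t_j<\infty$, and write $K=K_j$. Suppose the current plan $a$ is kept for a further time $2\ell^4/K$. Call the stage *defended* if at least $\varepsilon K$ of its layer nodes have $a_i\ge K/\ell^4$. We claim the following.

1. With probability $1-O(1/(K\ell^4))$, we have $t_{j+1}-t_j\le\ell^3/K$. This holds even if the plan is revised.
2. If the stage is defended, then with the same probability its layer nodes incur control cost at least $K^2\ell^{-5}e^{-\eta t_j}$.
3. The mean of $\min\{t_{j+1}-t_j,\ell^3/K\}$ is at most $(1+O(\varepsilon))(s_{j+1}-s_j)$ if the stage is undefended. It is at most $r$ times this bound in any case.

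To prove these, *retain* the nodes of the stage that have no mark in $[t_j,t_j+2\ell^4/K]$. The expected number of other nodes is $O(\ell^8)$, so w.o.p. there are at most $\varepsilon K/2$ of them. With probability $1-O(1/(K\ell^4))$, the first infected node of $C_j$ sends a hard arrow to a retained node of $C_j$ before its own first mark and within time $1/(K\ell^2)$.

We use a simple flooding bound. Suppose a graph has $N\le n$ nodes, and each set of $i\le N/2$ nodes has $\Omega(iN)$ boundary edges. Then w.o.p. hard arrows spread from one node to all in time $O(\ell^{5/2}/N)$. Indeed, w.o.p. each waiting time is at most $\ell^{3/2}$ times its conditional mean, and these means sum to $O(\ell/N)$.

The retained clique and the retained layers both have this expansion property. So the retained clique is infected by time $t'=t_j+1/(K\ell)$. A retained matching edge then fires within time $\ell^2/K$ w.o.p., and the retained layers are infected by time $t_j+\ell^3/K$. Only hard arrows were used, which proves claim 1.

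For claim 2, at least $\varepsilon K/2$ retained layer nodes have $a_i\ge K/\ell^4$. Each of them, independently with probability $1/e$, has no ring for time $1/a_i$ after its first infection. It then incurs undiscounted cost $Qa_i/2$. A Chernoff bound gives the claim.

For claim 3, suppose the stage is undefended. In each layer, choose $K'=\lfloor(1-2\varepsilon)K\rfloor$ retained nodes with $a_i<K/\ell^4$. In the first layer, choose nodes whose partners in $C_j$ are also retained. Starting at time $t'$, let $P$ be the passage time to the last layer through the chosen nodes, using hard arrows on the matching and all arrows between layers.

As $K'\to\infty$, any bounded number of infections depletes a vanishing fraction of each layer. So $\beta K'P$ converges in law to $B(1/r)$. It also converges in mean, because the greedy path bounds it by a sum of $h$ exponentials of constant mean.

The fastest path is a true infection path unless one of its $h$ layer nodes has a ring in $[t_j,t'+P]$. Rings are independent of arrows, so this has probability $O(\ell^{-4})$ and adds $o(1/K)$ to the truncated mean. Now (9) gives the first bound. For the second, ignore the values $a_i$ and use only hard arrows. Then $bK'P$ converges in mean to $B(1)$.

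Finally, apply the same flooding argument to $C_{j^*}$, retaining the nodes with no mark for two time units. With probability $1-o(1)$, this clique costs $\Omega(n)e^{-\eta t_{j^*}}$ under any policy. Under a single constant rate $\lambda$, the argument for claim 2 improves this to $\Omega((1+\lambda)n)e^{-\eta t_{j^*}}$.

**Step 3: proof of (a).** Consider a policy with at most $n^y$ revisions. Until its next revision, it agrees with the policy that keeps the current plan. Call stage $j$ *spoiled* if a revision occurs in $(t_j,t_j+2\ell^4/K_j]$.

By (10), the failure probabilities in Step 2 sum to $o(1)$. So with probability $1-o(1)$, claim 1 holds at every stage and claim 2 holds at every unspoiled stage. The spoiled stages then take total time at most $n^y\cdot3\ell^4/K_0\le1$.

Apply Azuma's inequality and claim 3 to the durations of the undefended stages, truncated at $\ell^3/K_j$ and at the next revision. With probability $1-o(1)$, for all $j\le j^*$,

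$$t_j\le(1+O(\varepsilon))s_j+Y_j+3,\qquad Y_j=\sum_{\substack{i<j\\ \text{defended, unspoiled}}}\frac{\ell^3}{K_i}.$$

If $Y_{j^*}\le1$, then by (10) the final clique costs at least

$$n^{1-O(\varepsilon)}e^{-\eta S}\ge n^{-O(\varepsilon)}K_0^2\,(n/K_0^2)^\theta.$$

Otherwise, consider the defended, unspoiled stages $i$ with $Y_i\le1$. They satisfy $\sum_i1/K_i\ge\ell^{-3}$. Since $K_i^3e^{-\eta s_i}\ge K_0^3$, claim 2 shows that they cost at least

$$n^{-O(\varepsilon)}\sum_iK_i^2e^{-\eta s_i}\ge n^{-O(\varepsilon)}K_0^3 .$$

Dividing by the bound of Step 1, the ratio is at least $n^{\min\{y,\,\theta(1-2y)\}-O(\varepsilon)}$. For $y\ge\alpha$, the minimum is $\theta(1-2y)$.

**Step 4: proof of (b).** Use the network with $y=\varepsilon$, and consider a constant rate $\lambda$. The stages with $K_j>\lambda\ell^4$ are undefended. Let $s^*$ be the value of $s_j$ at the first of them, or $S$ if there is none. With $z=\min\{1+\lambda,\sqrt n\}$, we have $e^{\eta rs^*}\le z^2n^{o(1)}$.

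By claims 1 and 3 and Azuma's inequality, with probability $1-o(1)$,

$$t_{j^*}\le(1+O(\varepsilon))\big(S+(r-1)s^*\big)+1 .$$

The final clique therefore costs at least $n^{-O(\varepsilon)}K_0^2\,n^\theta z^{1-2\theta}$. For $1\le z\le\sqrt n$, we have $n^\theta z^{1-2\theta}\ge n^{\min\{\theta,1/2\}}$. Step 1 completes the proof. ∎

## F Proof of Proposition 7

**The LP policy.** The LP of [1] has one free variable $x_j$ for each healthy node $j$. Each infected node $i$ has slack

$$z_i=\kappa_0+\sum_{j\sim i,\ j\notin X}x_j ,$$

where $\kappa_0$ is a constant. The LP minimizes $\sum_{i\in X}z_i$ subject to $z_i\ge0$, and the prescribed intensity of $i$ vanishes when $z_i=0$.

Suppose $i$ has a healthy neighbor $j$ with no other infected neighbor. Then $x_j$ occurs only in $z_i$, so every optimal solution has $z_i=0$. On the tree, any child of $i$ that has never been infected is such a neighbor.

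Thus, after its first infection, $i$ stays untreated at least until it recovers or infects a given child $j$. The first-infection times therefore satisfy

$$\mathbb Ee^{-\eta\tau_j}\ge\frac\beta{\beta+\delta+\eta}\,\mathbb Ee^{-\eta\tau_i}=\frac34\,\mathbb Ee^{-\eta\tau_i}.$$

If the tree has depth $h$, its leaves alone cost at least $\frac q{\eta+d}(15/4)^h$. This is $\Omega(n^{0.82})$, because $n=\Theta(5^h)$ and $\log_5(15/4)>0.82$.

**The constant rate.** Let $f=4800|I|+4200|H|$. All degrees are at most $6$. Under rate $600$, consider the running cost plus $\mathcal Lf-\eta f$. Each untreated infected node contributes at most

$$400+\tfrac12\,600^2+36\cdot4800-2\cdot4800-600\cdot600<0,$$

and each treated node contributes at most

$$400+6\cdot4800-7\cdot4200<0.$$

By Dynkin's formula, the cost is at most the initial value of $f$, which is $4800$. ∎
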